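\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\bf On the Exact Rate of the Gaussian Limit of IIR Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein-1 distance between the normalized output of a stable rational filter and a standard normal variable. Murthy, Bamieh and Srikant gave three sufficient conditions for the rate $O(1/\sqrt t)$ at the edge of stability. Their estimate has order $\sqrt\delta$, where $\delta$ is the sum of the fourth powers of the unit-energy impulse response. For $m$-dependent inputs with bounded fourth moments and a variance lower bound, we prove that the steady-state distance is $O(|\kappa_3|+\sqrt n\log(2n)\,\delta)$ for every stable filter of order $n$, where $\kappa_3$ is the skewness of the output. The poles and zeros are arbitrary, the input may be discrete and nonstationary, and the dependence on $n$ is optimal up to the logarithm. Uniformly ergodic Markov inputs with bounded conditional moments are covered with a larger factor in $n$. For i.i.d.\ inputs with nonzero fourth cumulant, a lower bound matches at each fixed order. For stationary $m$-dependent inputs with five moments and dominant poles $e^{-\alpha\pm\ii\theta}$, we give a necessary and sufficient condition for the steady-state Gaussian limit as $\alpha\to0$. When the input spectrum does not completely cancel these poles, we obtain explicit leading terms, and the error is $O(\alpha)$ at every angle $\theta\in[0,\pi]$ other than $0$ and $2\pi/3$.
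\end{abstract}

\section{INTRODUCTION}

The stochastic describing function method \cite{GV} analyzes a feedback loop by treating the signal that leaves its linear part as Gaussian. The method is only as good as this approximation. One would therefore like to know the true size of the error, and which features of the filter and of the noise determine it.

Murthy, Bamieh and Srikant \cite{MBS} studied this question for $y_t=\sum_{i=1}^tG_{t-i}u_i$ with a locally dependent input. They used Stein's method to bound the Wasserstein-1 distance from the normalized output to the normal law. Their bound becomes $O(1/\sqrt t)$ when the modulus $e^{-\alpha}$ of the dominant pole tends to one. It requires an input that is independent, or has small correlations, or is positively correlated while the dominant pole is real and positive. They left open both necessary conditions and Markov inputs.

The subject has an older history. Rosenblatt \cite{Ros61} studied asymptotic normality under narrow-band filtering. Mallows \cite{Mal} and Papoulis \cite{Pap} gave quantitative results for independent and finitely dependent inputs, and Gerber \cite{Ger} obtained the rate $\sqrt\alpha$ for one positive pole. More recently, Zhang and Xie \cite{ZX} proved square-root Wasserstein rates under local and Markov dependence. Seo \cite{Seo} proved the stationary rate $\sqrt\alpha$ for stochastic gradient descent with Markov noise, with an example attaining it.

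Going below the square-root order needs an additional mechanism, because a sum of discrete variables can be confined to a lattice. Classical Edgeworth expansions for dependent data assume a Cram\'er-type smoothness condition \cite{GH}. For elliptic Markov chains, irreducibility or polynomial decay of the summands can replace it \cite{DH}. Closest to our results is the work of Klartag and Sodin \cite{KS}. They obtain Kolmogorov distance $O(1/N)$ for $N$ independent summands whose weights are random or satisfy an arithmetic condition.

We show that a stable rational filter supplies such a mechanism by itself. Let $\delta$ be the sum of the fourth powers of the unit-energy impulse response, so that $1/\delta$ is its effective length, and let $\kappa_3$ be the output skewness. Our steady-state results are as follows.
\begin{itemize}
\item[(i)] For $m$-dependent or uniformly ergodic Markov inputs, under a fourth moment bound and a variance lower bound, the distance is $O(|\kappa_3|+\delta)$ uniformly over all stable filters of a given order. Further moments give further Edgeworth terms when $\delta$ is small relative to the order. No smoothness or arithmetic condition is needed.
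\item[(ii)] For i.i.d.\ noise with nonzero fourth cumulant, $|\kappa_3|+\delta$ is the exact order of the distance on that class of filters.
\item[(iii)] For stationary $m$-dependent inputs with five moments, we decide whether the Gaussian limit holds as the dominant poles approach the unit circle radially. When these poles are not completely cancelled, we compute the coefficient of $\sqrt\alpha$ in the distance and, if it vanishes, the coefficient of $\alpha$.
\end{itemize}
At finite times we also recover the three cases of \cite{MBS} from a single bound $O(\sqrt{\alpha+1/t})$, which allows Markov inputs.

The main new step is an inequality showing that a long impulse response of low order cannot stop abruptly. Its tail therefore contains many coefficients small enough to destroy any lattice structure. The inequality is related to known pointwise bounds for exponential sums \cite{Erd}, and its proof borrows the shifting argument used for leverage scores in \cite{AKM}. To handle dependence we adapt Heinrich's factorization of characteristic functions \cite{Hei}.

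Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}, with supporting facts about the noise and the impulse response in the Appendix. Section~\ref{sec:counter} gives examples showing what cannot be improved.

\section{MODEL AND PRELIMINARIES}\label{sec:model}

Let $\{u_i\}_{i\in\mathbb Z}$ be a real, zero-mean input. A one-sided input is extended by zero. For $t\in\mathbb N\cup\{\infty\}$, the output is
\[
y_t=\sum_{0\le k<t}G_kx_k,
\]
where $x_k=u_{t-k}$ for finite $t$, and $x_k=u_{-k}$ in the \emph{steady state} $t=\infty$. We assume throughout that $\sigma_t^2=\Var(y_t)>0$.

The transfer function $G(z)=\sum_{k\ge0}G_kz^k$ is real and rational. It is \emph{stable} if it is analytic on $|z|\le1$. A factor $1-rz$ in its denominator corresponds to a system pole $r$. It has \emph{order at most $n$} if the shifted sequences $(G_{k+j})_{k\ge0}$, $j\ge0$, span a space of dimension at most $n$. An ARMA$(n_1,n_2)$ filter has order at most $\max(n_1,n_2+1)$.

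Put $Y=y_t/\sigma_t$. Let $F$, $\varphi$ and $\kappa_j$ be its distribution function, characteristic function and cumulants. For a standard normal $Z$ with distribution function $\Phi$,
\[
\dW(Y,Z)=\sup_{h\in\mathrm{Lip}_1}\E[h(Y)-h(Z)]=\|F-\Phi\|_1\le2 .
\]

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
Objective: To find the true order of $\dW(Y,Z)$ uniformly over stable filters, and its leading term as the dominant poles approach the unit circle.
\end{minipage}}
\end{center}

\begin{assumption}\label{as1}
For some integers $m\ge1$, $p\ge4$ and some $\mu>0$, one of the following holds.
\begin{itemize}
\item[(D)] For every $j$, the families $\{u_i\}_{i\le j}$ and $\{u_i\}_{i>j+m}$ are independent, and $\E|u_j|^p\le\mu^p$.
\item[(M)] Each $u_i$ is a function of $M_i$, where $\{M_i\}$ is a possibly inhomogeneous Markov chain. For all $i$, all states $x,x'$ and all measurable $A$,
\[
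|\mathbb P(M_{i+m}\in A\mid M_i=x)-\mathbb P(M_{i+m}\in A\mid M_i=x')|\le\tfrac12,
\qquad \E[|u_{i+1}|^p\mid M_i=x]\le\mu^p .
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{as2}
For some $s\in(0,1]$ and all integers $0\le a<b\le t$,
\[
\Var\Big(\sum_{a\le k<b}G_kx_k\Big)\ge s\sum_{a\le k<b}G_k^2-\frac1s\max_{a\le k<b}G_k^2 .
\]
\end{assumption}

Assumption~\ref{as2} holds for every filter when the input is stationary with spectral density $f(\omega)=\sum_l\E[u_0u_l]e^{-\ii l\omega}\ge s$. It also holds in the three cases of \cite{MBS}; see Theorem~\ref{thm:finite}.

Normalize the impulse response by $g_k=G_k/(\sum_{j<t}G_j^2)^{1/2}$, and set
\[
L_j=\sum_{k<t}|g_k|^j,\qquad \delta=L_4,\qquad
\gamma=\max_{k<t}|g_k|,\qquad \zeta_t=\Big(\sum_{k\ge t}g_k^2\Big)^{1/2}.
\]
The number $\zeta_t$ measures the transient, and $\zeta_\infty=0$. Since $L_2=1$, we have $\gamma\le\delta^{1/4}$ and, by H\"older's inequality,
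\begin{equation}\label{eq:holder}
L_j\le\gamma^{j-2},\qquad L_j\le L_p^{(j-2)/(p-2)}\qquad(3\le j\le p).
\end{equation}

We use two known facts. The first is the Stein bound on which \cite{MBS} rests.

\begin{proposition}[{\cite[Theorem 3.6]{Ross}}]\label{prop:stein}
Let $X_1,\dots,X_N$ be centered and $m$-dependent, with $\Var(\sum X_k)=1$. Then
$\dW(\sum X_k,Z)\le C_m\big(\sum\E|X_k|^3+(\sum\E X_k^4)^{1/2}\big)$.
\end{proposition}

The second is a form of Esseen's smoothing inequality \cite{Ess}.

\begin{proposition}\label{prop:smooth}
Let $\Psi'$ be a polynomial times $\Phi'$, with $\Psi(-\infty)=0$ and $\Psi(\infty)=1$. Put $\tilde\varphi(\xi)=\int e^{\ii\xi x}\Psi'(x)\,dx$ and $\Delta(\xi)=(\varphi(\xi)-\tilde\varphi(\xi))/\xi$. There is an absolute constant $C$ such that, for $T\ge1$,
\[
\|F-\Psi\|_1\le C\Big(\int_{-T}^T(|\Delta|^2+|\Delta'|^2)\,d\xi\Big)^{1/2}+\frac{C(1+\|\Psi'\|_1)}T .
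\]
\end{proposition}
\begin{proof}
Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and its transform $\hat k$ vanishes outside $[-1,1]$. The convolution $h$ of $F-\Psi$ with $Tk(T\,\cdot)$ is within $C(1+\|\Psi'\|_1)/T$ of $F-\Psi$ in $L^1$. Its transform is $\ii\Delta(\xi)\hat k(\xi/T)$. Now use $\|h\|_1^2\le\pi\int(1+x^2)h^2\,dx$ and Plancherel's identity.
\end{proof}

\section{MAIN RESULTS}\label{sec:main}

Define the polynomials
\begin{equation}\label{eq:RP}
R(\xi)=\sum_{j=3}^{p-1}\frac{\kappa_j(\ii\xi)^j}{j!},\qquad
P(\xi)=\sum_{l=0}^{p-3}\frac{R(\xi)^l}{l!}.
\end{equation}
The Edgeworth approximation $\Phi_p$ is the function that vanishes at $-\infty$ and whose derivative has Fourier transform $e^{-\xi^2/2}P(\xi)$. For example, $\Phi_4=\Phi-\kappa_3\Phi'''/6$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $G$ be stable of order at most $n$, and let $t\in\mathbb N\cup\{\infty\}$. There are $c,C>0$, depending only on $m,p,\mu,s$, with the following properties.
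\begin{itemize}
\item[(a)] With $\Lambda_n=\sqrt n\log(2n)$ under (D) and $\Lambda_n=n\log^2(2n)$ under (M),
\[
\dW(Y,Z)\le C\big(|\kappa_3|+\Lambda_n\delta+\zeta_t\big).
\]
\item[(b)] If $n\delta\log^2(e/\delta)\le c$, then $\|F-\Phi_p\|_1\le C(L_p+\zeta_t)$.
\end{itemize}
\end{theorem}

For comparison, Proposition~\ref{prop:stein} gives $C\sqrt\delta$ under (D). For a filter of fixed order in steady state, part (a) squares this error whenever $\kappa_3=O(\delta)$, for instance when $u$ and $-u$ have the same law. No dominant pole or separation between poles is assumed.

The next theorem shows that part (a) gives the right order. It also applies to ARMA models driven by i.i.d.\ noise, since the moving-average part can be included in $G$.

\begin{theorem}\label{thm:iid}
Let the $u_i$ be i.i.d.\ with variance one and finite fourth moment. Denote their third and fourth cumulants by $\chi_3,\chi_4$, and suppose that $\chi_4\ne0$. There are $c,C>0$, depending only on the law of $u_0$, such that every stable filter of order at most $n$ satisfies, in steady state,
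\[
c\Big(\Big|\chi_3\sum_kg_k^3\Big|+\delta\Big)\le\dW(Y,Z)\le
C\Big(\Big|\chi_3\sum_kg_k^3\Big|+\sqrt n\log(2n)\,\delta\Big).
\]
Along any sequence of stable filters, of bounded order or not, the steady-state distance tends to zero if and only if $\delta\to0$.
\end{theorem}

We now let the dominant poles approach the unit circle. Fix a nonempty finite set of angles $\Theta=-\Theta\subset\mathbb R/2\pi\mathbb Z$, a multiplicity $d\ge1$, and a stable real rational $H$ with $H(e^{-\ii\theta})\ne0$ for $\theta\in\Theta$. Consider
\begin{equation}\label{eq:family}
G^{(\alpha)}(z)=H(z)\prod_{\theta\in\Theta}(1-e^{-\alpha+\ii\theta}z)^{-d}.
\end{equation}

Suppose that the input is stationary with positive variance. Under (D), its spectral density $f$ is a nonnegative trigonometric polynomial. Let $2q_\omega$ be the order of its zero at $\omega$, with $q_\omega=0$ if $f(\omega)>0$, and put
\[
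Q(z)=\prod_\omega(1-e^{\ii\omega}z)^{q_\omega},\qquad q=\min_{\theta\in\Theta}q_\theta .
\]
By Lemma~\ref{lem:factor} in the Appendix, $u_i=\sum_kQ_kv_{i-k}$ for a stationary $m$-dependent sequence $v$ with positive spectral density. Under (M) we will assume $f>0$, and take $Q=1$, $q=0$, $v=u$. When $q<d$, define
\[
\psi(x)=\frac{\mathrm d^q}{\mathrm dx^q}\frac{x^{d-1}e^{-x}}{(d-1)!},\qquad
c_\theta=\lim_{z\to e^{-\ii\theta}}(1-e^{\ii\theta}z)^{d-q}G^{(0)}(z)Q(z),
\]
and, for $j=2,3,4$,
\begin{equation}\label{eq:Gamma}
\Gamma_j=\Big(\int_0^\infty\psi^j\Big)
\sum_{\substack{\theta_1,\dots,\theta_j\in\Theta\\ \theta_1+\dots+\theta_j\equiv0}}
c_{\theta_1}\cdots c_{\theta_j}
\sum_{l_2,\dots,l_j\in\mathbb Z}\cum(v_0,v_{-l_2},\dots,v_{-l_j})\,e^{\ii(l_2\theta_2+\dots+l_j\theta_j)}.
\end{equation}
The inner sum is a polyspectrum of $v$ in the sense of \cite{Bri}.

\begin{theorem}\label{thm:pole}
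Let $u$ be strictly stationary with positive variance, and let Assumption~\ref{as1} hold with $p=5$. Under (M), suppose also that $f$ has no zeros. The steady-state output of \eqref{eq:family} behaves as follows as $\alpha\downarrow0$.
\begin{itemize}
\item[(i)] If $q<d$, then $\Gamma_2>0$ and
\[
\dW(Y,Z)=\frac{2}{3\sqrt{2\pi e}}\,\frac{|\Gamma_3|}{\Gamma_2^{3/2}}\,\sqrt\alpha+O(\alpha).
\]
\item[(ii)] If $q<d$ and $\Gamma_3=0$, then
\[
\dW(Y,Z)=\frac{1+4e^{-3/2}}{12\sqrt{2\pi}}\,\frac{|\Gamma_4|}{\Gamma_2^2}\,\alpha+O(\alpha^{3/2}).
\]
\item[(iii)] If $q\ge d$, then $G^{(0)}Q$ is stable, and $y_\infty$ converges in $L^2$ to its nonzero output $y^0=\sum_k(G^{(0)}Q)_kv_{-k}$. The variable $y^0$ is not Gaussian if $u$ is bounded, or if $u$ is a finite moving average of i.i.d.\ non-Gaussian variables.
\end{itemize}
Thus $\dW(Y,Z)\to0$ if and only if either $q<d$, or $q\ge d$ and $y^0$ is Gaussian. For the two classes of inputs in (iii), the condition is just $q<d$. At any finite time $t\ge(2d+3)\alpha^{-1}\log(1/\alpha)$, the distance differs from its steady-state value by $O(\alpha^{3/2})$.
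\end{theorem}

Theorem~\ref{thm:pole} does not need Assumption~\ref{as2}. Take $\Theta=\{\pm\theta\}$ with $\theta\in[0,\pi]$. Three of these angles can sum to zero only if $\theta=0$ or $\theta=2\pi/3$. At every other angle, $q<d$ already gives the rate $O(\alpha)$, even for a skewed, discrete input.

The last result covers all finite times.

\begin{theorem}\label{thm:finite}
For the family \eqref{eq:family}, let Assumptions~\ref{as1} and~\ref{as2} hold with constants independent of $\alpha$ and $t$. There are $\alpha_0,C>0$ such that
\[
\dW(Y,Z)\le C\sqrt{\alpha+1/t}\qquad(0\le\alpha\le\alpha_0,\ t\in\mathbb N).
\]
Given Assumption~\ref{as1} and $s_2:=\inf_{i\ge1}\E u_i^2>0$, Assumption~\ref{as2} holds uniformly in this range in each of the following cases:
\begin{itemize}
\item[(i)] the $u_i$ are uncorrelated;
\item[(ii)] $\E[u_iu_j]\ge0$ for all $i,j$, and $\Theta=\{0\}$;
\item[(iii)] (D) holds and $|\E[u_iu_j]|\le\varrho s_2$ for $i\ne j$, where $\varrho<1/(2m)$.
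\end{itemize}
\end{theorem}

Letting $\alpha\to0$ gives the rate in \cite[Theorem 1]{MBS}, for the banded dependence used in its proofs and with the remaining poles held fixed. The threshold in (iii) no longer depends on the filter.

\section{PROOFS}\label{sec:proofs}

In Sections~\ref{sec:cf} and~\ref{sec:pf1}, constants depend only on $m,p,\mu,s$.

\subsection{The tail of a rational impulse response}

\begin{lemma}\label{lem:tail}
Let $g$ be a square-summable real sequence of order at most $n$. For every integer $a\ge1$ and every $\lambda>0$,
\[
g_{a-1}^2\le\Big((1+1/\lambda)^{n/a}-1\Big)\Big(\sum_{k\ge a}g_k^2+\lambda\sum_{k\ge0}g_k^2\Big).
\]
\end{lemma}
\begin{proof}
Assume $g\ne0$, and let $V$ be the span of its shifts. On $V$, consider the positive definite quadratic forms $\mathcal Q_j$ and the numbers $\omega_j$ given by
\[
\mathcal Q_j(h)=\sum_{k\ge j}h_k^2+\lambda\sum_{k\ge0}h_k^2,\qquad
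\omega_j=\sup_{h\in V\setminus\{0\}}\frac{h_j^2}{\mathcal Q_{j+1}(h)} .
\]
Since $\mathcal Q_j(h)=\mathcal Q_{j+1}(h)+h_j^2$, the rank-one determinant formula gives $\det\mathcal Q_j=(1+\omega_j)\det\mathcal Q_{j+1}$ in any fixed basis. Also $\mathcal Q_0\le(1+1/\lambda)\mathcal Q_a$. Hence
\[
\prod_{j=0}^{a-1}(1+\omega_j)=\frac{\det\mathcal Q_0}{\det\mathcal Q_a}\le(1+1/\lambda)^n .
\]
If $h\in V$, then $h^+=(h_{k+1})_{k\ge0}\in V$, and
\[
h_{j+1}^2=(h^+_j)^2\le\omega_j\mathcal Q_{j+1}(h^+)\le\omega_j\mathcal Q_{j+2}(h).
\]
So $\omega_{j+1}\le\omega_j$, and therefore $(1+\omega_{a-1})^a\le(1+1/\lambda)^n$. Finally, $g_{a-1}^2\le\omega_{a-1}\mathcal Q_a(g)$.
\end{proof}

\subsection{The characteristic function of the tail}\label{sec:cf}

The second bound in the next lemma lets us discard the recent inputs, however large their coefficients are.

\begin{lemma}\label{lem:cf}
Under Assumption~\ref{as1}, there are $\eps_0,C>0$ with the following property. Let $0\le a\le t<\infty$, let $S=\sum_{a\le k<t}h_kx_k$ with real $h_k$, and put $\varphi_S(\xi)=\E e^{\ii\xi S}$. If $|\xi h_k|\le\eps_0$ for all $k$, then $\varphi_S(\xi)\ne0$,
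\begin{equation}\label{eq:logder}
|(\log\varphi_S)^{(j)}(\xi)|\le C\sum_k|h_k|^j\qquad(1\le j\le p),
\end{equation}
and every function $U$ of $x_0,\dots,x_{a-1}$ with $|U|\le1$ satisfies
\begin{equation}\label{eq:head}
|\E[Ue^{\ii\xi S}]|\le4|\varphi_S(\xi)| .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that some $h_k$ is nonzero. Set
\[
\vartheta=2^{-p-3},\qquad \eps=\Big(\frac{\vartheta}{2e}\Big)^2,\qquad B=\eps^{-3/2},\qquad
\ell=(p+6)m,\qquad \eps_0=\frac{\eps}{\mu\ell}.
\]
For $l\ge1$, block $l$ consists of the lags $a+(l-1)\ell\le k<a+l\ell$. Let $X_l$ be the part of $S$ in this block, and let $b_l$ be $\mu$ times the sum of the $|h_k|$ in it. Then $|\xi|b_l\le\eps$. Let $J$ be the last block with $b_J>0$. Put
\[
\eta_l=e^{\ii\xi X_l}-1,\qquad W_j=\E e^{\ii\xi(X_j+\dots+X_J)},
\]
with $W_j=1$ for $j>J$. For a function $A$ of $\xi$ and $\beta>0$, write, at the given point $\xi$,
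\[
\|A\|_\beta=\sum_{k=0}^p\frac{|A^{(k)}(\xi)|}{k!\,\beta^k}.
\]
This quantity is submultiplicative by Leibniz's rule. It is nonincreasing in $\beta$, and $\|A\|_\beta\le\lambda^p\|A\|_{\lambda\beta}$ for $\lambda\ge1$.

Let $0\le j\le J$, and let $U$ be a bounded function of the inputs at lags smaller than those of block $j+1$. We first construct an expansion
\begin{equation}\label{eq:expand}
\E\big[Ue^{\ii\xi(X_{j+1}+\dots+X_J)}\big]=\sum_{r=0}^{J-j}w_{j,r}(U)\,W_{j+r+2}
\end{equation}
whose coefficients satisfy
\begin{equation}\label{eq:w}
|w_{0,r}(U)|\le\vartheta^r\ \text{ if }|U|\le1,\qquad
\|w_{j,r}(\eta_j)\|_\beta\le\vartheta^{r+1}\ \text{ if }j\ge1,\ \beta\ge B\max_{j\le l\le j+r}b_l .
\end{equation}

\noindent\textit{Case (D).} Expand $\prod_{l>j}(1+\eta_l)$ according to the first factor in which $1$ is chosen. Groups of blocks separated by a block are independent. This gives \eqref{eq:expand} with $w_{j,r}(U)=\E[U\eta_{j+1}\cdots\eta_{j+r}]$. We have $|\eta_l|\le2$ and $\E|\eta_l|\le\eps$. Using the independence of alternate factors, $|w_{0,r}(U)|\le2^r\eps^{r/2}\le\vartheta^r$.

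Put $N=r+1$. For $k\le p$, the $k$th derivative of $\eta_j\cdots\eta_{j+r}$ is a sum of $N^k$ terms. In each term, the product of the differentiated factors has mean modulus at most $(\beta/B)^k$, by H\"older's inequality. We can select at least $(N-3k)_+/2$ further factors that are adjacent neither to these nor to one another. Each selected factor contributes at most $\eps$, by independence, and each remaining factor is at most $2$ in modulus. Hence
\[
\|w_{j,r}(\eta_j)\|_\beta\le\sum_{k=0}^p\frac{N^k}{k!}\,2^N\eps^{3k/2+(N-3k)_+/2}
\le(2e\sqrt\eps)^N=\vartheta^N .
\]

\noindent\textit{Case (M).} Let $N_l=M_{t-a-(l-1)\ell}$ be the most recent state in block $l$. On bounded functions with the supremum norm, define
\[
\mathcal P_l(\xi)h(x)=\E[e^{\ii\xi X_l}h(N_l)\mid N_{l+1}=x],\qquad
\Pi_lh=\E h(N_l),\qquad \mathcal R_l=\mathcal P_l(\xi)-\Pi_l .
\]
With $h(x)=\E[U\mid N_{j+1}=x]$, the left side of \eqref{eq:expand} is $\Pi_{J+1}\mathcal P_J\cdots\mathcal P_{j+1}h$. Substitute $\mathcal P_l=\Pi_l+\mathcal R_l$ for $l=j+1,j+2,\dots$, and stop at the first $\Pi$. This gives \eqref{eq:expand} with
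\[
w_{j,r}(U)=\Pi_{j+r+1}\mathcal R_{j+r}\cdots\mathcal R_{j+1}h .
\]
Total variation contraction coefficients are submultiplicative, so $\|\mathcal P_l(0)-\Pi_l\|\le2\cdot2^{-p-6}=\vartheta/4$. The conditional moment bound gives $\|\mathcal P_l(\xi)-\mathcal P_l(0)\|\le\eps$ and $\|\mathcal P_l^{(k)}(\xi)\|\le b_l^k$ for $1\le k\le p$, with derivatives taken under the expectations. Use operator norms in $\|\cdot\|_\beta$. For $\beta\ge Bb_l$ we obtain
\[
\|\mathcal P_l-\mathcal P_l(0)\|_\beta\le\eps+e^{1/B}-1\le\vartheta/2,\qquad \|\mathcal R_l\|_\beta\le\vartheta .
\]
For $U=\eta_j$ we have $h=(\mathcal P_j(\xi)-\mathcal P_j(0))1$. Both bounds in \eqref{eq:w} follow.

\noindent\textit{Conclusion in both cases.} Put $\beta_j=B\max_{l\ge j}2^{j-l}b_l$. We show by downward induction that $\rho_j=W_j/W_{j+1}$ is well defined and that $\|\rho_j-1\|_{\beta_j}\le1/2$ for $j\le J$. Note that $\rho_l=1$ for $l>J$.

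Suppose the claim holds for $j<l\le J$. Then $W_{j+1}\ne0$, and a geometric series gives $\|1/\rho_l\|_{\beta_l}\le2$. Taking $U=\eta_j$ in \eqref{eq:expand},
\[
\rho_j-1=\sum_{r=0}^{J-j}\frac{w_{j,r}(\eta_j)}{\rho_{j+1}\cdots\rho_{j+r+1}} .
\]
Estimate the $r$th term at the scale $\beta=2^{r+1}\beta_j$, which satisfies $\beta\ge\beta_l\ge Bb_l$ for $j\le l\le j+r+1$. Its norm at this scale is at most $(2\vartheta)^{r+1}$. Its norm at the scale $\beta_j$ is therefore at most $(2^{p+1}\vartheta)^{r+1}=4^{-r-1}$. These bounds sum to at most $1/3$, which completes the induction.

It follows that $\varphi_S=\prod_j\rho_j\ne0$ and $\|\log\rho_j\|_{\beta_j}\le\log2$. For $1\le k\le p$,
\[
|(\log\varphi_S)^{(k)}|\le k!\sum_j\beta_j^k\le2\,k!\,B^k\sum_lb_l^k,
\]
which gives \eqref{eq:logder}. Finally, $|W_{r+2}|\le2^{r+1}|W_1|$. So \eqref{eq:expand} with $j=0$ and \eqref{eq:w} give \eqref{eq:head}.
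\end{proof}

\subsection{Arbitrary stable filters: proof of Theorem~\ref{thm:main}}\label{sec:pf1}

It is enough to treat finite $t$. Indeed, the partial sums of $y_\infty$ are finite-time outputs for shifted inputs, and they converge in $L^p$. The steady-state statements follow in the limit, after halving $c$.

Suppose for now that $\gamma\le\gamma_0$, a small constant. Let $\nu^2=\Var(\sum_{k<t}g_kx_k)$, so that $Y=\nu^{-1}\sum_{k<t}g_kx_k$. Assumption~\ref{as2} and \eqref{eq:logder} at $\xi=0$ give
\[
s/2\le\nu^2\le C,\qquad |\kappa_j|\le CL_j\quad(j\le p).
\]
We apply Proposition~\ref{prop:smooth} with $\Psi=\Phi_p$. Here $\|\Phi_p'\|_1\le C$.

\smallskip\noindent\textit{Step 1: low frequencies.}
Let $T_0=c_1/\gamma$ with $c_1$ small, and take $\gamma_0\le c_1$. For $|\xi|\le T_0$, Lemma~\ref{lem:cf} and Taylor's theorem give
\[
\log\varphi(\xi)=-\xi^2/2+R(\xi)+r(\xi),\qquad |r|+|\xi r'|\le CL_p|\xi|^p .
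\]
By \eqref{eq:holder}, if $c_1$ is small enough,
\[
|R|+|r|\le\xi^2/8,\qquad |R|+|\xi R'|\le CL_p^{1/(p-2)}|\xi|^3(1+|\xi|)^p .
\]
The difference $D=\varphi-e^{-\xi^2/2}P$ equals $e^{-\xi^2/2}[e^R(e^r-1)+(e^R-P)]$. From \eqref{eq:RP},
\[
|e^R-P|\le|R|^{p-2}e^{|R|},\qquad |(e^R-P)'|\le|R'||R|^{p-3}e^{|R|}.
\]
Thus $|D|+|\xi D'|\le CL_p|\xi|^3e^{-\xi^2/4}$, and
\begin{equation}\label{eq:low}
\int_{-T_0}^{T_0}(|\Delta|^2+|\Delta'|^2)\,d\xi\le CL_p^2 .
\end{equation}

Proposition~\ref{prop:smooth} with $T=T_0$, together with $\|\Phi_p-\Phi\|_1\le C\gamma$, gives the first bound below. Proposition~\ref{prop:stein} and $L_3\le\sqrt\delta$ give the second:
\begin{equation}\label{eq:crude}
\dW(Y,Z)\le C\gamma,\qquad\text{and under (D),}\quad \dW(Y,Z)\le C\sqrt\delta .
\end{equation}
Both are trivial when $\gamma>\gamma_0$, so they hold for all $\gamma$. Neither uses stability or the order of $G$.

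\smallskip\noindent\textit{Step 2: high frequencies.}
Assume $n\delta\log^2(e/\delta)\le c$. For small $c$ this implies $\gamma\le\gamma_0$. If $L_p+\zeta_t>1$, then (b) is trivial. Otherwise put $T=1/(L_p+\zeta_t)\ge1$. By \eqref{eq:holder}, $L_p\ge\delta^{(p-2)/2}$. We claim that
\begin{equation}\label{eq:high}
|\varphi(\xi)|\le C\delta^{4p}\qquad(T_0\le|\xi|\le2T).
\end{equation}

Fix such a $\xi$ and a small constant $c_2$. Let $a\in\{0,\dots,t\}$ be the least index such that $|\xi g_k|\le c_2$ for all $a\le k<t$. Put
\[
\mathcal E=\xi^2\sum_{a\le k<t}g_k^2,\qquad S=\nu^{-1}\sum_{a\le k<t}g_kx_k .
\]
By \eqref{eq:logder} with $j=3$ and Assumption~\ref{as2},
\[
\log|\varphi_S(\xi)|\le-\frac{s\mathcal E-c_2^2/s}{2\nu^2}+Cc_2\mathcal E .
\]
Fix $c_2$ small enough, and apply \eqref{eq:head} with $U=e^{\ii\xi(Y-S)}$. This yields
\begin{equation}\label{eq:decay}
|\varphi(\xi)|\le Ce^{-c_3\mathcal E},
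\end{equation}
where $c_2,c_3>0$ do not depend on $c$. It remains to bound $\mathcal E$ from below.

\noindent\textit{Case 1: $a\le1/(4\delta)$.} By the Cauchy--Schwarz inequality, $\sum_{k<a}g_k^2\le\sqrt{a\delta}\le1/2$. Hence $\mathcal E\ge T_0^2/2\ge c_1^2\delta^{-1/2}/2$, and \eqref{eq:high} follows.

\noindent\textit{Case 2: $a>1/(4\delta)$.} Minimality of $a$ gives $|\xi g_{a-1}|>c_2$. Apply Lemma~\ref{lem:tail} with $\lambda=\delta^p$. If $4pc\le1$, then
\[
(1+\delta^{-p})^{n/a}-1\le e^{4pn\delta\log(e/\delta)}-1\le8pn\delta\log(e/\delta).
\]
Since $|\xi|\le2T$ and $\zeta_t\le1$, we have $\xi^2\zeta_t^2\le4$ and $\xi^2\lambda(1+\zeta_t^2)\le8$. The lemma therefore gives
\[
c_2^2\le8pn\delta\log(e/\delta)\,(\mathcal E+12),\qquad\text{so}\qquad
\mathcal E\ge\frac{c_2^2}{8pc}\log(e/\delta)-12 .
\]
For $c$ small enough, \eqref{eq:decay} again implies \eqref{eq:high}.

Now $|\varphi''|\le\E Y^2=1$. Taylor's theorem with a step of length $\delta^{2p}$ away from the origin, combined with \eqref{eq:high}, gives $|\varphi'(\xi)|\le C\delta^{2p}$ for $T_0\le|\xi|\le T$. The function $e^{-\xi^2/2}P$ and its derivative obey the same bound there, because $T_0\ge c_1\delta^{-1/4}$. Since $T_0\ge1$,
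\[
\int_{T_0\le|\xi|\le T}(|\Delta|^2+|\Delta'|^2)\,d\xi\le C\delta^{4p}\le CL_p^2 .
\]
Together with \eqref{eq:low} and Proposition~\ref{prop:smooth}, this proves (b).

\smallskip\noindent\textit{Step 3: part (a).}
Take $p=4$. If the condition in (b) holds, then (a) follows from $\|\Phi_4-\Phi\|_1\le C|\kappa_3|$.

Suppose it fails. Since $\delta\log^2(e/\delta)\le C\sqrt\delta$, we get $1/\delta\le Cn^2$, and so $\log(e/\delta)\le C\log(2n)$. Using the failed condition again, $1/\delta\le Cn\log^2(2n)$. Under (M), we conclude that $\dW\le2\le C\Lambda_n\delta$. Under (D), \eqref{eq:crude} gives $\dW\le C\sqrt\delta\le C\sqrt n\log(2n)\,\delta$. \hfill$\blacksquare$

\subsection{Independent inputs: proof of Theorem~\ref{thm:iid}}

Here $\kappa_3=\chi_3\sum g_k^3$ and Assumption~\ref{as2} holds with $s=1$. The upper bound is Theorem~\ref{thm:main}(a).

For the lower bound, choose $\xi_0\in(0,1]$ such that, for $|x|\le\xi_0$,
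\[
\Big|\log\E e^{\ii xu_0}+\frac{x^2}2+\frac{\ii\chi_3x^3}6-\frac{\chi_4x^4}{24}\Big|\le\frac{|\chi_4|x^4}{48}.
\]
Summing over $x=g_k\xi_0$ gives $\varphi(\xi_0)=e^{-\xi_0^2/2+W}$, where
\[
\Big|W+\frac{\ii\kappa_3\xi_0^3}6-\frac{\chi_4\delta\xi_0^4}{24}\Big|\le\frac{|\chi_4|\delta\xi_0^4}{48}.
\]
The real part shows that $|W|\ge c\delta$, and the imaginary part shows that $|W|\ge c|\kappa_3|-C\delta$. Hence $|W|\ge c'(|\kappa_3|+\delta)$. Since $|\kappa_3|\le|\chi_3|$ and $\delta\le1$, we may take $\xi_0$ so small that $|W|\le1/2$ for every filter. The map $x\mapsto e^{\ii\xi_0x}$ is $\xi_0$-Lipschitz, so
\[
\xi_0\,\dW(Y,Z)\ge e^{-\xi_0^2/2}|e^W-1|\ge e^{-1/2}|W|/2 .
\]
The last assertion follows from this lower bound and \eqref{eq:crude}. \hfill$\blacksquare$

\subsection{Dominant poles in steady state: proof of Theorem~\ref{thm:pole}}

Put $K=G^{(\alpha)}Q$, so that $y_\infty=\sum_kK_kv_{-k}$. The order of $K$ is bounded independently of $\alpha$. The sequence $v$ satisfies Assumption~\ref{as1} with $p=5$. Its spectral density $f_v$ is continuous and positive, so it satisfies Assumption~\ref{as2} for every filter.

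\smallskip\noindent\textit{Case 1: $q<d$.}
Let $A_k=\sum_{\theta\in\Theta}c_\theta e^{\ii k\theta}$. Appendix~B shows that, for some $\rho<1$,
\begin{equation}\label{eq:profile}
\tilde K_k:=\alpha^{d-q-1}K_k=\psi(\alpha k)A_k+O(\alpha e^{-\alpha k/2}+\rho^k).
\end{equation}
We claim that the $j$th cumulant of the rescaled output satisfies
\begin{equation}\label{eq:cum}
\cum_j\Big(\sum_k\tilde K_kv_{-k}\Big)=\Gamma_j/\alpha+O(1)\qquad(j=2,3,4).
\end{equation}
Extend $\tilde K$ and $\psi$ by zero to negative arguments. By stationarity, the left side is
\[
\sum_{l_2,\dots,l_j}\cum(v_0,v_{-l_2},\dots,v_{-l_j})\sum_k\tilde K_k\tilde K_{k+l_2}\cdots\tilde K_{k+l_j}.
\]
The error in \eqref{eq:profile} is bounded in $\ell^1$, and $\psi$ is bounded and of bounded variation on $\mathbb R$. With $|l|=\sum_i|l_i|$, the inner sum therefore equals
\[
\sum_{k\ge0}\psi(\alpha k)^jA_kA_{k+l_2}\cdots A_{k+l_j}+O(1+|l|).
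\]
Expand the product of the $A$'s. If $\omega\equiv0$, then $\sum_{k\ge0}\psi(\alpha k)^je^{\ii k\omega}$ is a Riemann sum, equal to $\alpha^{-1}\int\psi^j+O(1)$. For each fixed $\omega\not\equiv0$ it is $O(1)$, by summation by parts. The errors can be summed over $l$ by \eqref{eq:summable} in the Appendix. This proves \eqref{eq:cum}.

We have $c_{-\theta}=\overline{c_\theta}$, and $c_\theta\ne0$ when $q_\theta=q$. Hence $\Gamma_2=(\int\psi^2)\sum_\theta|c_\theta|^2f_v(\theta)>0$. It follows that
\[
\kappa_3=\Gamma_3\Gamma_2^{-3/2}\sqrt\alpha+O(\alpha^{3/2}),\qquad
\kappa_4=\Gamma_4\Gamma_2^{-2}\alpha+O(\alpha^2).
\]
Since $f_v$ is bounded, \eqref{eq:cum} gives $\sum\tilde K_k^2\ge c/\alpha$. By \eqref{eq:profile}, $\sum|\tilde K_k|^j\le C/\alpha$ for $j=4,5$. So the filter $K$ has $\delta=O(\alpha)$ and $L_5=O(\alpha^{3/2})$. For small $\alpha$, Theorem~\ref{thm:main}(b) applies and gives
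\[
\Big\|F-\Phi+\frac{\kappa_3}6\Phi^{(3)}-\frac{\kappa_4}{24}\Phi^{(4)}\Big\|_1
\le C(\alpha^{3/2}+\kappa_3^2+\kappa_4^2).
\]
Statements (i) and (ii) now follow from
\[
\|\Phi^{(3)}\|_1=\frac4{\sqrt{2\pi e}},\qquad
\|\Phi^{(4)}\|_1=\frac{2(1+4e^{-3/2})}{\sqrt{2\pi}} .
\]

\noindent\textit{Case 2: $q\ge d$.}
Now $Q$ cancels every unit-circle pole of $G^{(0)}$, so $G^{(0)}Q$ is stable and nonzero. Moreover,
\[
K(z)=G^{(0)}(z)Q(z)\prod_{\theta\in\Theta}\Big(\frac{1-e^{\ii\theta}z}{1-e^{-\alpha+\ii\theta}z}\Big)^d .
\]
On $|z|=1$, each fraction has modulus at most $2$ and tends to $1$ almost everywhere. Dominated convergence gives $y_\infty\to y^0$ in $L^2$. Also $\Var(y^0)>0$, because $f_v>0$.

If $u$ is bounded, so is $v$ by Lemma~\ref{lem:factor}. Then $y^0$ is bounded and hence not Gaussian. If $u$ is a moving average of centered i.i.d.\ variables $w_k$, then $y^0$ is a nonzero square-summable linear combination of the $w_k$. Cram\'er's decomposition theorem states that the independent summands of a Gaussian variable are Gaussian. So $y^0$ can be Gaussian only if the $w_k$ are.

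\smallskip\noindent\textit{Finite times.}
By stationarity, $y_t$ has the law of $\sum_{k<t}G_ku_{-k}$. By \eqref{eq:partial} in the Appendix, this sum is within $\mu\sum_{k\ge t}|G_k|\le C\alpha^{-d}e^{-\alpha t/2}$ of $y_\infty$ in $L^2$. This is $O(\alpha^{3/2})$ for the stated $t$. In both cases $\sigma_\infty$ is bounded below, so the normalized variables are also within $O(\alpha^{3/2})$. \hfill$\blacksquare$

\subsection{Dominant poles at finite times: proof of Theorem~\ref{thm:finite}}

Let $\ell=\min(t,\lceil1/\alpha\rceil)$, with $\ell=t$ if $\alpha=0$. We use the representation \eqref{eq:partial} of $G_k$ by polynomials $P_\theta$. It gives $\max_{k<t}|G_k|\le C\ell^{d-1}$.

In $\sum_{k<\ell}|\sum_\theta P_\theta(k)e^{\ii k\theta}|^2$, the diagonal terms contribute at least $c\ell^{2d-1}-C\ell^{2d-2}$. The cross terms are $O(\ell^{2d-2})$, by summation by parts. Since $e^{-\alpha k}\ge e^{-1}$ for $k<\ell$, we get $\sum_{k<t}G_k^2\ge c\ell^{2d-1}$ once $\ell$ exceeds a fixed constant. Thus $\gamma\le C\ell^{-1/2}$, which is also true for bounded $\ell$ because $\gamma\le1$. Now apply \eqref{eq:crude}. The three sufficient conditions are checked in Appendix~A. \hfill$\blacksquare$

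\section{COUNTEREXAMPLES}\label{sec:counter}

\subsubsection{The order of the filter must enter the bound}
Let the $u_i$ be independent fair signs. Take $G_k=1$ for $k<n$ and $G_k=0$ otherwise. In steady state, $\kappa_3=0$ and $\delta=1/n$, while $Y$ lies on a lattice of spacing $2/\sqrt n$. Using the distance to this lattice as a test function,
\[
\dW(Y,Z)\ge c/\sqrt n=c\sqrt n\,\delta .
\]
So under (D), the factor $\Lambda_n$ is optimal up to $\log(2n)$. The example also shows that Theorem~\ref{thm:main}(b) fails under the weaker condition $n\delta\le1$.

\subsubsection{The transient term cannot be dropped}
Keep this input and take $G_k=e^{-\alpha k}$, so that $n=1$. For fixed $t$ and $\alpha\to0$, we have $\kappa_3=0$ and $\delta\to1/t$, but the limiting distance is at least $c/\sqrt t$. Thus the rate in \cite{MBS} is sharp for the order of limits taken there. In steady state, however, $\Gamma_2=1/2$, $\Gamma_3=0$ and $\Gamma_4=-1/2$. Theorem~\ref{thm:pole} gives
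\[
\dW(Y,Z)=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\alpha+O(\alpha^{3/2}).
\]

\subsubsection{The input can cancel the dominant poles}
Let the $w_i$ be centered, i.i.d.\ and non-Gaussian, with five moments. The two counterexamples in \cite{MBS} use $u_i=w_i+w_{i-1}$ with $\Theta=\{\pi\}$, and $u_i=w_i+w_{i-2}$ with $\Theta=\{\pm\pi/2\}$. In both, $H=1$ and $q=d=1$, so $y^0=w_0$. If the same poles are doubled, then $q<d$ and $\Gamma_3=0$. The Gaussian limit is then restored, with error $O(\alpha)$.

\section{CONCLUSIONS}

Under Assumptions~\ref{as1} and~\ref{as2}, the steady-state output of a stable filter of fixed order is Gaussian up to its skewness and the reciprocal of the filter's effective length. Discreteness of the noise adds no larger error. For stationary $m$-dependent noise and the pole family \eqref{eq:family}, the Gaussian limit can fail only through complete cancellation of the dominant poles. Without complete cancellation, an error of order $\sqrt\alpha$ requires three pole angles that sum to zero.

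We have not determined whether the logarithm in $\Lambda_n$ can be removed, or whether Markov inputs admit the same factor as $m$-dependent ones. General martingale inputs and nonlinear feedback loops are also outside the present results.

\section*{APPENDIX}

\subsection*{A. Structure of the Noise Sequence}

\noindent\textit{1) Removing spectral zeros.}
The next lemma extends the known coboundary representation for a spectral zero at the origin; see \cite{Jan}.

\begin{lemma}\label{lem:factor}
Let $u$ be strictly stationary, satisfy (D), and have positive variance. Then $u_i=\sum_kQ_kv_{i-k}$, where $v$ is real, centered, strictly stationary and $m$-dependent, with a continuous positive spectral density and $\E|v_0|^p<\infty$. Each $v_i$ lies in the closed linear span of $u$. If $u$ is bounded, so is $v$.
\end{lemma}
\begin{proof}
The polynomial $Q$ is real because $f$ is even. The function $f_v(\omega)=f(\omega)/|Q(e^{-\ii\omega})|^2$ extends to a continuous positive function. Consider the isometry from $L^2(f\,d\omega/2\pi)$ that sends $e^{\ii k\omega}$ to $u_k$, and let $v_k$ be the image of $e^{\ii k\omega}/Q(e^{-\ii\omega})$. Then $v$ is real, centered and strictly stationary, has spectral density $f_v$, and satisfies the stated identity.

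For $|z|=1$ and $\rho>0$, we have $|1-z|\le2|1-\rho z|$. Dominated convergence gives $1/Q(\rho e^{-\ii\omega})\to1/Q(e^{-\ii\omega})$ in $L^2(f\,d\omega)$ as $\rho\to1$ from either side. For $\rho<1$ the approximant is a power series in $e^{-\ii\omega}$, and for $\rho>1$ it is a power series in $e^{\ii\omega}$. So $v_k$ lies in the closed span of $\{u_j\}_{j\le k}$ and also in that of $\{u_j\}_{j\ge k}$. Hence $v$ is $m$-dependent.

Since $Q_0=1$, repeated substitution of $v_i=u_i-\sum_{k\ge1}Q_kv_{i-k}$ gives $v_0=U+V$. Here $U$ is a linear combination of $u_{-m},\dots,u_0$, and $V$ is a linear combination of variables $v_j$ with $j<-m$. The variable $V$ is centered and independent of $v_0$, so $v_0=\E[U\mid v_0]$. This gives both the moment bound and the boundedness claim.
\end{proof}

\noindent\textit{2) Summability of cumulants.}
In the setting of Theorem~\ref{thm:pole}, for $j=2,3,4$,
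\begin{equation}\label{eq:summable}
\sum_{l_2,\dots,l_j}(1+|l|)\,|\cum(v_0,v_{-l_2},\dots,v_{-l_j})|<\infty .
\end{equation}
Under (D), only finitely many terms are nonzero. Under (M), we have $v=u$. Split the time indices at their largest gap, of length $b\ge1$. Any product of variables in the later group has bounded conditional mean given the state just before that group, by H\"older's inequality. Contraction across the gap then shows that each mixed moment is within $C2^{-b/m}$ of its value for independent groups. The joint cumulant is a polynomial in these moments and vanishes for independent groups. It is therefore $O(2^{-b/m})$. Since $|l|\le(j-1)^2b$, \eqref{eq:summable} follows.

\smallskip\noindent\textit{3) The three conditions in Theorem~\ref{thm:finite}.}
All sums and maxima below run over $a\le k<b$. In case (i), the variance is at least $s_2\sum G_k^2$. In case (iii), the inequality $2|G_jG_k|\le G_j^2+G_k^2$ shows that it is at least $s_2(1-2m\varrho)\sum G_k^2$.

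In case (ii), \eqref{eq:partial} below shows that $G_k$ has constant sign for $k\ge k_0$, where $k_0$ does not depend on $\alpha\in[0,\alpha_0]$. The covariances between terms with $k\ge k_0$ are then nonnegative. The terms with $k<k_0$ have total $L^2$ norm at most $k_0\mu\max|G_k|$. Using $\E(X+X')^2\ge\frac12\E X^2-\E X'^2$, the variance is at least
\[
\frac{s_2}2\sum G_k^2-\Big(\frac{s_2k_0}2+k_0^2\mu^2\Big)\max G_k^2 .
\]

\subsection*{B. The Impulse Response}

Fix $\rho<1$ such that $H$ is analytic on $|z|\le1/\rho$. Choose $\alpha_0\le1$ so that $\rho e^{\alpha_0}<1$ and $H(e^{\alpha-\ii\theta})\ne0$ for $0\le\alpha\le\alpha_0$ and $\theta\in\Theta$. Let $K$ be either $G^{(\alpha)}$ or $G^{(\alpha)}Q$. Moving the contour in Cauchy's coefficient formula out to $|z|=1/\rho$ gives, uniformly in $\alpha$,
\begin{equation}\label{eq:res}
K_k=-\sum_{\theta\in\Theta}\operatorname*{Res}_{z=e^{\alpha-\ii\theta}}K(z)z^{-k-1}+O(\rho^k).
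\end{equation}
For $K=G^{(\alpha)}$, this reads
\begin{equation}\label{eq:partial}
G_k=e^{-\alpha k}\sum_{\theta\in\Theta}P_\theta(k)e^{\ii k\theta}+O(\rho^k).
\end{equation}
Each $P_\theta$ is a polynomial of degree $d-1$. Its coefficients are continuous in $\alpha\in[0,\alpha_0]$, and its leading coefficient does not vanish there.

Now take $K=G^{(\alpha)}Q$ with $q<d$ and small $\alpha>0$. In the residue at $e^{\alpha-\ii\theta}$, substitute $z=e^{\alpha w-\ii\theta}$. Then $z^{-k-1}dz=\alpha e^{\ii k\theta}e^{-\alpha kw}\,dw$. By the definition of $c_\theta$, uniformly on the circle $|w-1|=1/2$,
\[
K(e^{\alpha w-\ii\theta})=\alpha^{q-d}\Big(c_\theta\frac{(-w)^q}{(1-w)^d}+O(\alpha)\Big),
\qquad |e^{-\alpha kw}|\le e^{-\alpha k/2}.
\]
Finally,
\[
-\operatorname*{Res}_{w=1}\frac{(-w)^qe^{-xw}}{(1-w)^d}
=\frac{\mathrm d^q}{\mathrm dx^q}\frac{x^{d-1}e^{-x}}{(d-1)!}=\psi(x).
\]
Substituting in \eqref{eq:res} and multiplying by $\alpha^{d-q-1}\le1$ proves \eqref{eq:profile}.

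\end{document}
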